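\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb,amsthm,amsmath,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tp}{{\mathsf T}}

\begin{document}

\begin{frontmatter}

\title{The structure of $\sigma$-projective families of distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A projective family of distributions answers queries in time independent of the domain size, but this guarantee is usually lost once some relations are observed on the whole domain.
Families that keep it whichever relations are observed are called $\sigma$-projective.
We characterise them for all finite relational vocabularies, assuming only that their local conditional probabilities are positive.
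The main step is a complete solution of the problem of global parameter independence for positive two-way tables, with no assumption on densities or moments.
Given its cross-ratios, every solution is assembled from finitely many conditioned Dirichlet tables and a part with independent margins.
We deduce that, unless one of finitely many conditional probabilities is a power of a Beta variable, a family is $\sigma$-projective exactly when it is a product of independent random factors, one for each subvocabulary.
For dissociated undirected networks the proviso is unnecessary, and two such networks are jointly $\sigma$-projective exactly when they are independent or both Erd\H{o}s--R\'enyi.
\end{abstract}

\begin{keyword}
Projectivity \sep Exchangeability \sep Parameter independence \sep Dirichlet distribution \sep Statistical relational artificial intelligence
\end{keyword}

\end{frontmatter}

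\section{Introduction}

One attraction of a generative relational model is that a single specification serves many tasks.
Any of its relations can be supplied as data, and the others are then predicted by conditioning.
A second desirable property is \emph{projectivity}: the probability of a query should depend only on the elements it mentions, so that inference does not become harder as the domain grows \cite{SR13,JS18}.
Weitk\"amper \cite{W23} extended projectivity to models with structured input and observed that these two aims conflict.

\begin{example}\label{SBM}
In a stochastic block model, the edges among a few nodes can be predicted from the communities of those nodes alone.
If instead the edges are observed, then every edge at a node is typically evidence about its community.
The model is projective in the first mode of use, but not in the second.
\end{example}

He called a family \emph{$\sigma$-projective} if it stays projective whichever subvocabulary is observed, and showed that $\sigma$-determinate Markov logic networks have this property.
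Projective families are described by the Aldous--Hoover--Kallenberg (AHK) representation \cite{JS20}.
Our aim is a corresponding description of the $\sigma$-projective families.
There are many more of them than the Markov logic examples suggest.

\begin{example}\label{lead}
The following families for two relations $R,R'$ are $\sigma$-projective.
\begin{enumerate}[label=(\alph*)]
\item $R$ and $R'$ are drawn independently from two regular projective families.
\item $R$ is a uniformly random graph, and $R'$ is its symmetric difference with an independent graph drawn from any regular projective family.
\item $R$ and $R'$ are unary. A $2\times2$ probability table is drawn from a Dirichlet distribution, and the pairs $(R(i),R'(i))$ are sampled independently from it.
\end{enumerate}
\end{example}

The first two families are products of independent sources of randomness, and the third is a P\'olya urn.
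We show that for families with positive local conditional probabilities there are no further phenomena.

Section \ref{Modes} reduces the problem to random probability tables whose margin is independent of the conditional probabilities, both by rows and by columns.
This condition is known as \emph{global parameter independence} in the theory of Bayesian networks, where it has been solved for tables with a sufficiently regular density \cite{GH97,RG01}.
Those results do not apply here.
The tables of relational models are often discrete or confined to a subvariety, and the tables at different tuples may coincide.
Theorem \ref{Main}, our main result, finds all positive solutions.
It also lists all positive categorical cause--effect pairs whose direction cannot be recovered in the causal de Finetti framework \cite{Guo23}.

Section \ref{Sigma} derives a characterisation of $\sigma$-projectivity for arbitrary vocabularies, and a representation by independent factors for families that contain no urn.
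Section \ref{Networks} shows that for undirected networks generated without a global latent variable, this representation always exists.

\section{Preliminaries}

\subsection{Logical preliminaries}

We fix a finite relational vocabulary $L$ with symbols of positive arity.
A symbol may be declared \emph{undirected}, in which case it is always interpreted by a symmetric relation on tuples of distinct elements.

The \emph{datum} $z_e$ of a structure $z$ on a finite non-empty set $e$ consists of the truth values of those atoms whose set of arguments is exactly $e$.
A structure on $D$ is thus a free choice of one datum for each non-empty $e\subseteq D$.
We write $z|_A$ for the substructure on $A$ and $z^S$ for the reduct to $S\subseteq L$.

\subsection{Probabilistic preliminaries}

For $S\subseteq L$, a \emph{projective $S$-$L$ family} assigns to each finite $S$-structure a distribution on its expansions to $L$, compatibly with isomorphisms and with passing to substructures.
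For $S=\emptyset$ we speak of a \emph{projective family} $(P)$.
It is the same thing as the law of an exchangeable random structure $Z$ on $\mathbb N$, with $P(z)=\PP(Z|_D=z)$ for $z$ on $D$.
It is \emph{regular} if $P(z)>0$ for all finite $z$, and \emph{dissociated} if the restrictions of $Z$ to disjoint sets are independent.

\begin{definition}
A subvocabulary $S$ is a \emph{mode} of a regular projective family if the conditional laws of $Z|_D$ given $Z^S|_D$ form a projective $S$-$L$ family.
Equivalently, $Z|_A$ and $Z^S|_D$ are conditionally independent given $Z^S|_A$ for all finite $A\subseteq D$.
The family is \emph{$\sigma$-projective} if every subvocabulary is a mode.
\end{definition}

We use the AHK representation with input, in the following form.

\begin{proposition}[{\cite[Theorem 3.2]{CT18}, \cite[Theorem 1]{W23}}]\label{AHK}
Let $\xi_g$, for finite $g\subseteq\mathbb N$, be independent, each consisting of a uniform number in $[0,1]$ and a uniform ordering of $g$.
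Every projective $S$-$L$ family can be sampled by a measurable rule that commutes with relabelling and, on input $x$, computes the datum on $e$ from $x|_e$ and $(\xi_g)_{g\subseteq e}$.
\end{proposition}

\subsection{Algebraic preliminaries}

For a finite set $I$, let $\Delta_I$ be the set of positive vectors in $\mathbb R^I$ modulo scaling, which we identify with the open simplex.
It is a group under coordinatewise multiplication.
Products and quotients of vectors are taken coordinatewise, and $a^u:=\prod_i a_i^{u_i}$.
A subset of $\Delta_I$ is \emph{Zariski closed} if it is the zero set of some homogeneous polynomials.
A \emph{subtorus} is a subgroup defined by equations $a^\chi=1$, for integer vectors $\chi$ with sum zero.
By linear independence of characters, every Zariski closed subgroup is a subtorus.

A \emph{table} on $I\times J$ is a positive matrix $\vartheta$ with total sum one.
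Its \emph{margins} are its row sums $\mu$ and its column sums $\nu$.
Its \emph{cross-ratios} are the numbers
\[\kappa_{xy}=\frac{\vartheta(x,y)\,\vartheta(x_0,y_0)}{\vartheta(x,y_0)\,\vartheta(x_0,y)},\]
where $x_0,y_0$ are fixed.
The tables with cross-ratios $\kappa$ are parametrised by $(a,b)\in\Delta_I\times\Delta_J$ through $\vartheta(x,y)\propto a_x\kappa_{xy}b_y$.
In the groups $\Delta_I$ and $\Delta_J$ we then have
\begin{equation}\label{margins}
\mu=a\cdot\kappa b,\qquad \nu=b\cdot\kappa^\tp a .
\end{equation}
A function is \emph{Nash} if it is real analytic and semialgebraic.
We need three classical facts.

\begin{proposition}\label{facts}
Let $\kappa$ be a positive matrix.
\begin{enumerate}[label=(\alph*)]
\item The map $(a,b)\mapsto(\mu,\nu)$ is a bijection of $\Delta_I\times\Delta_J$ \cite{Sinkhorn}. As the mean value map of a minimal exponential family it has invertible derivative, so its inverse is Nash.
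\item The map $b\mapsto\kappa b$ is Lipschitz with constant less than one for Hilbert's metric $d(b,b')=\max\log(b/b')-\min\log(b/b')$ \cite{Birkhoff}.
\item The ring of Nash functions on an open simplex is Noetherian \cite[Section 8.7]{BCR}. Hence every descending chain of zero sets of Nash functions is eventually constant.
\end{enumerate}
\end{proposition}

\section{Modes and local tables}\label{Modes}

We first attach canonical parameters to a projective family.
The \emph{shell} of $e$ in an array indexed by finite sets consists of the entries at all sets $g\not\supseteq e$.

\begin{definition}
The \emph{local table} $\theta_e$ is the conditional distribution of $Z_e$ given the shell of $e$ in $Z$.
The family is \emph{positive} if almost surely every $\theta_e$ gives positive probability to every datum.
We write $\theta^S_e$ for the marginal of $\theta_e$ on $S$-data.
\end{definition}

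For a random graph, $\theta_{\{i,j\}}$ is given by the value of the graphon at the latent positions of $i$ and $j$.
In Example \ref{SBM}, $\theta_{\{i\}}$ lists the community proportions and $\theta_{\{i,j\}}$ gives the edge probability between the communities of $i$ and $j$.

The following lemma belongs to the standard theory of exchangeable arrays; compare \cite[Chapter 7]{Kallenberg}.
We include a proof because we reuse inequality \eqref{box}.

\begin{lemma}\label{shell}
If $U$ is an array such that $(Z,U)$ is exchangeable, then $\theta_e$ is also the conditional distribution of $Z_e$ given the shell of $e$ in $(Z,U)$.
In particular, $\theta^S_e$ is the local table of $Z^S$.
\end{lemma}

\begin{proof}
Let $e=\{1,\dots,k\}$, and let $h$ be a bounded array on $k$-tuples that is jointly exchangeable with $(Z,U)$.
For $2k$ distinct elements $i_j^0,i_j^1$, the tuples $i^\omega=(i_1^{\omega_1},\dots,i_k^{\omega_k})$ with $\omega\in\{0,1\}^k$ form an \emph{octahedron}.
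Suppose that $|\varphi_j|\le1$ and that $\varphi_j$ depends on finitely many $(Z_g,U_g)$ with $j\notin g$. Then
\begin{equation}\label{box}
\Bigl|\E\Bigl[h(1,\dots,k)\prod_{j}\varphi_j\Bigr]\Bigr|^{2^k}\le \E\prod_\omega h(i^\omega).
\end{equation}
To see this, relabel $1,\dots,k$ by elements of $k$ fresh disjoint sets of size $n$ and average over all choices, which leaves the expectation unchanged.
Then apply Jensen's inequality, apply the Cauchy--Schwarz inequality once in each coordinate as in \cite{Gowers}, and let $n\to\infty$.

Now take $h=1[Z_e=w]-\theta_e(w)$ for a datum $w$.
For infinite $N$, the local table computed inside $Z|_{e\cup N}$ is a conditional expectation of $\theta_e$ and has the same law, so it equals $\theta_e$.
Applying this to the sets of the octahedron shows that $h(i^\omega)$, for $\omega\neq0$, is a function of the shell of $i^0$ in $Z$.
So the right side of \eqref{box} vanishes.
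The products $\prod_j\varphi_j$ generate the shell of $e$ in $(Z,U)$, which proves the claim.
\end{proof}

\emph{From now on, $(P)$ denotes a positive projective family.}

When several arities are present, the local tables also carry information about data of lower arity.
We remove this by fixing the data.
For a structure $z$ on a finite set $D$, let $\Lambda_z$ be the measure with density
\[ 1[Z|_D=z]\Big/\prod_{e\subseteq D}\theta_e(z_e) \]
with respect to $\PP$.
When working under $\Lambda_z$, we write $\theta$ for $(\theta_e)_{e\subseteq D}$.

\begin{definition}
An \emph{$S$-factor} is an exchangeable random array $C=(C_e)$, where $C_e$ is a positive function on the $S$-structures with domain $e$.
Its \emph{evaluation along $z$} is the family of functions of one datum obtained by fixing, in each $C_e$, the data on the proper subsets of $e$ to be those of $z^S$.
\end{definition}

\begin{proposition}\label{mechanism}
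Each $\Lambda_z$ is a probability measure.
There is an $L$-factor $\Theta$ whose evaluation along any $z$ has the law of $\theta$ under $\Lambda_z$.
In particular, $P(z)=\E\prod_e\Theta_e(z|_e)>0$.
\end{proposition}

\begin{proof}
Write $Z_e=f_e((\xi_g)_{g\subseteq e})$ by Proposition \ref{AHK}.
By Lemma \ref{shell}, $\theta_e$ is the law of $Z_e$ given $(\xi_g)_{g\subsetneq e}$.
Starting from $\xi_\emptyset$, we define by induction on $|e|$ a variable $\xi_{e,w}$ for each structure $w$ on $e$.
Given the earlier variables, and independently for different pairs $(e,w)$, it has the law of $\xi_e$ conditioned on
\[ f_e\bigl((\xi_{g,w|_g})_{g\subsetneq e},\xi_e\bigr)=w_e. \]
Let $\Theta_e(w)$ be the probability of this event.
By induction, the law of $(\xi_{e,z|_e})_e$, with $e$ ranging over any downward closed family of subsets of $D$, has density $\prod_e 1[Z_e=z_e]/\theta_e(z_e)$ with respect to the law of $(\xi_e)_e$.
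By positivity, the next conditioning events therefore almost surely have positive probability.
Taking all subsets of $D$ gives the assertions.
\end{proof}

We call $\Theta$ a \emph{mechanism} of $(P)$.

\begin{proposition}\label{modecrit}
A subvocabulary $S$ is a mode if and only if, under every $\Lambda_z$, the families $\theta^S$ and $\theta/\theta^S$ are independent and the law of $\theta^S$ depends only on $z^S$.
In that case this law is the law of the local tables of $Z^S$ under $\Lambda_{z^S}$.
\end{proposition}

\begin{proof}
Let $S$ be a mode.
By Proposition \ref{AHK}, we can generate $Z$ from $Z^S$ and an independent array $\xi$.
By Lemma \ref{shell}, $\theta_e/\theta_e^S$ is the kernel from $S$-data to the remaining data that results from integrating out $\xi_e$.
Hence $Z|_D$ and $\theta/\theta^S$ are functions of $Z^S|_D$ and $\xi$, while $\theta^S$ is a function of $Z^S$.
Given $Z^S|_D=z^S$, the former pair is thus independent of $\theta^S$.
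The density of $\Lambda_z$ is the density of $\Lambda_{z^S}$ times a function of that pair, and both claims follow.

Conversely, the two conditions give $P(z)=c(z^S)Q(z)$, where
\[Q(z)=\E\prod_e(\Theta_e/\Theta^S_e)(z|_e)\]
and $\Theta^S_e$ is $\Theta_e$ summed over the $(L\setminus S)$-datum on $e$.
For $A\subseteq D$, sum out the $(L\setminus S)$-data on the sets $e\not\subseteq A$, largest sets first.
This turns $Q(z)$ into $Q(z|_A)$.
So $Q$ is a projective $S$-$L$ family, and it is the conditional family of $(P)$.
\end{proof}

\begin{proposition}\label{meet}
The intersection of two modes is a mode.
\end{proposition}

\begin{proof}
A set $S$ is a mode if and only if $\E[\varphi\mid Z|_A]$ is a function of $Z^S|_A$ whenever $\varphi$ is a function of $Z^S|_D$ and $A\subseteq D$.
By regularity, a variable that is both a function of $Z^S|_A$ and a function of $Z^T|_A$ is a function of $Z^{S\cap T}|_A$.
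\end{proof}

\section{Reversible tables}\label{Tables}

Applying Proposition \ref{modecrit} to a subvocabulary and to its complement leads to the following notion.

\begin{definition}
A random table $\vartheta$ is \emph{reversible} if $\mu$ is independent of $K:=(\vartheta(x,y)/\mu(x))_{x,y}$ and $\nu$ is independent of $K':=(\vartheta(x,y)/\nu(y))_{x,y}$.
\end{definition}

The cross-ratios are a function of $K$, and also of $K'$.
When they are fixed, $K$ and $b$ determine each other, as do $K'$ and $a$.

\begin{definition}\label{urn}
A positive matrix is \emph{reduced} if no two of its rows and no two of its columns are proportional.
Let $\lambda$ be a reduced matrix with at least two rows, and let $\alpha,\beta$ be positive vectors with the same sum $N$.
The \emph{urn} with these parameters is the random table $\pi(i,j)\propto a_i\lambda_{ij}b_j$, where $(a,b)$ has density proportional to
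\[ a^\alpha\, b^\beta\,(a^\tp\lambda b)^{-N} \]
with respect to Haar measure.
\end{definition}

This is a Dirichlet table conditioned on its cross-ratios.
By \eqref{margins}, passing from $(a,b)$ to $(\mu,b)$ preserves Haar measure, and it turns the density into
\begin{equation}\label{urndensity}
\mu^\alpha\cdot b^\beta(\lambda b)^{-\alpha}.
\end{equation}
The same holds for columns.
So an urn is reversible, and its margins are Dirichlet with parameters $\alpha$ and $\beta$.

Given tables $\pi_1,\dots,\pi_m$ and positive integers $d_1,\dots,d_m$, draw $d_k$ cells independently from each $\pi_k$.
Let $u_{ki}$ count the draws from $\pi_k$ in row $i$, and $v_{kj}$ those in column $j$.
We call the joint distribution $\Pi(u,v)$ of these counts the \emph{count table}.
For $m=0$ it has the single entry $1$.

\begin{definition}\label{standard}
A random table on $I\times J$ is \emph{standard} if it has the form
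\[ \vartheta(x,y)=\Pi(u(x),v(y))\,W(x)\,W'(y)\,C(x,y), \]
where the following hold.
\begin{enumerate}
\item $\Pi$ is the count table of urns $\pi_1,\dots,\pi_m$ with $m\geq0$, and $u,v$ are fixed surjections from $I$ and $J$ onto its rows and columns.
\item $W$ and $W'$ are random positive vectors that sum to one on each fibre of $u$ and of $v$ respectively, and $\pi_1,\dots,\pi_m,W,W'$ are independent.
\item $C$ is a fixed positive matrix. Almost surely, $\sum_x W(x)C(x,y)=1$ for each $y$ when $x$ runs over a fibre of $u$, and $\sum_y C(x,y)W'(y)=1$ for each $x$ when $y$ runs over a fibre of $v$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{Main}
A random table is reversible if and only if each of its margins is independent of its cross-ratios and, conditioned on almost any value of the cross-ratios, it is standard.
\end{theorem}

\begin{example}
A standard table without urns is $\mu(x)\nu(y)C(x,y)$ with independent margins.
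This covers Example \ref{lead}(a), where $C=1$, and Example \ref{lead}(b), where both margins are constant.
Example \ref{lead}(c) has one urn and one draw.
Two draws from a $2\times2$ urn give a reversible $3\times3$ table with binomial margins.
It is concentrated on a surface, so it has no density.
\end{example}

\subsection*{Proof of Theorem \ref{Main}}

The proof uses three lemmas.
The first finds a group of symmetries of the support, the second identifies this group, and the third identifies the measure.

\begin{lemma}\label{invariance}
Let $\vartheta$ be reversible with constant cross-ratios $\kappa$, and let $\mathcal A,\mathcal B$ be the supports of $a,b$.
Let $G\subseteq\Delta_I$ be the smallest subtorus with a coset containing $\kappa\mathcal B$, and $H\subseteq\Delta_J$ the smallest subtorus with a coset containing $\kappa^\tp\mathcal A$.
Then the Zariski closure of the support of $\nu$ is invariant under $H$, and $\kappa(bH)\subseteq(\kappa b)G$ for all $b\in\mathcal B$.
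The same holds with rows and columns exchanged.
\end{lemma}

\begin{proof}
Let $\mathcal M,\mathcal N$ be the supports of $\mu,\nu$, and denote Zariski closures by bars.
By independence, $(\mu,b)$ has support $\mathcal M\times\mathcal B$ and $(a,\nu)$ has support $\mathcal A\times\mathcal N$.
Fix $\mu\in\mathcal M$ and $a\in\mathcal A$, and put
\[\phi(b)=b\cdot\kappa^\tp(\mu/\kappa b),\qquad \psi(\nu)=\nu/\kappa^\tp a.\]
By \eqref{margins}, $\phi(\mathcal B)\subseteq\mathcal N$ and $\psi(\mathcal N)\subseteq\mathcal B$.
Both maps are rational, so these inclusions pass to Zariski closures.

By Proposition \ref{facts}(a), $\phi\psi$ is a bijection of $\Delta_J$ with Nash inverse.
The sets $(\phi\psi)^n(\overline{\mathcal N})$ therefore form a descending chain of zero sets of Nash functions.
This chain stabilises, and injectivity gives $\phi\psi(\overline{\mathcal N})=\overline{\mathcal N}$.
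Hence $\psi(\overline{\mathcal N})=\overline{\mathcal B}$, that is,
\[\overline{\mathcal N}=(\kappa^\tp a)\cdot\overline{\mathcal B}\qquad\text{for every }a\in\mathcal A.\]
The stabiliser of $\overline{\mathcal N}$ is thus a Zariski closed subgroup containing all ratios $\kappa^\tp a/\kappa^\tp a'$ with $a,a'\in\mathcal A$.
So it contains $H$, and $\overline{\mathcal B}$ is $H$-invariant too.
Finally, cosets of $G$ are Zariski closed, so the coset containing $\kappa\mathcal B$ also contains $\kappa\overline{\mathcal B}$.
\end{proof}

\begin{lemma}\label{algebra}
Let $\mathcal P\subseteq\mathbb Z^n$ and $\mathcal Q\subseteq\mathbb Z^{n'}$ be finite generating sets containing $0$, and let $(\Xi_{pq})$ be a reduced table on $\mathcal P\times\mathcal Q$.
Suppose that $\Xi(s,t):=\sum\Xi_{pq}s^pt^q$ satisfies
\[\Xi(s,t)=f_0(t)\,\Phi(s\cdot f(t))=g_0(s)\,\Psi(t\cdot g(s)),\]
where $\Phi,\Psi$ are Laurent polynomials, and $f_0,g_0$ and the coordinates of $f,g$ are non-zero rational functions.
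Then $(\Xi_{pq})$ is the count table of reduced tables with at least two rows each, under bijections $p\leftrightarrow u$ and $q\leftrightarrow v$ that are affine in both directions.
\end{lemma}

\begin{proof}
We work with Laurent polynomials over $\mathbb C$, whose units are the monomials.
We first describe a single irreducible factor $F$ of $\Xi$.

Suppose that $F$ is not a unit over $\mathbb C(t)$.
The irreducible factors of $\Phi$ stay irreducible over $\mathbb C(t)$, so $F=f_F(t)\Phi_F(s\cdot f(t))$ for one such factor $\Phi_F$.
An edge $[p,p']$ of the Newton polytope of $\Phi_F$ is parallel to an edge of that of $\Phi$, which is the convex hull of $\mathcal P$.
As no two rows of $\Xi$ are proportional, $f^{p-p'}$ is not constant.
So $F$ is not a unit over $\mathbb C(s)$ either.
By symmetry, every irreducible factor has both forms
\begin{equation}\label{bothforms}
F=f_F(t)\,\Phi_F(s\cdot f(t))=g_F(s)\,\Psi_F(t\cdot g(s)),
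\end{equation}
with $\Phi_F$ and $\Psi_F$ irreducible.

Write $F=\sum_p s^pF_p(t)$.
Let $p$ be a vertex of the Newton polytope of $\Phi_F$, and order the monomials in $s$ so that $s^p$ leads.
All columns of $\Xi$ have support $\mathcal P$, so each $g^q$ with $q\in\mathcal Q$ has leading exponent zero, and hence so has each coordinate of $g$.
Taking leading coefficients in \eqref{bothforms} shows that $F_p(t)$ is proportional to $\Psi_F(t\cdot c)$, for a vector $c$ of non-zero constants.
Thus $F_p$ is irreducible and has the same support as $\Psi_F$.

Any other exponent $p$ of $\Phi_F$ satisfies $Np=\sum n_ip_i$ for some vertices $p_i$ and positive integers $n_i$ with sum $N$.
By \eqref{bothforms}, $F_p^N$ is proportional to $\prod F_{p_i}^{n_i}$.
By unique factorisation, the $F_{p_i}$ are proportional to each other and to $F_p$.
So the coefficient matrix of $F$ has a product set as its support.
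Collecting proportional rows gives
\[F=\sum_i\phi_i(s)\,y_i(t),\]
with at least two pairwise non-associate irreducible polynomials $y_i$.

Next, suppose that a row of $F$ is associate to a row of another irreducible factor $\tilde F$.
After multiplying $\tilde F$ by a monomial, the two have the same exponents in $t$.
By \eqref{bothforms}, the ratio of their coefficients at $t^q$ is $c_qh(s)$, for constants $c_q$ and a rational function $h$.
The coefficients of each factor are coprime, so $h$ is a monomial, which we absorb.
Now $\tilde F$ arises from $F$ by rescaling columns.
The two have the same support, so by the symmetric argument $\tilde F$ also arises from $F$ by rescaling rows.
As the support is a product set, $\tilde F$ is proportional to $F$.

Let $F_1,\dots,F_m$ be the distinct irreducible factors of $\Xi$, with multiplicities $d_k$, and write $F_k=\sum_i\phi_{ki}y_{ki}$.
We have shown that all the $y_{ki}$ are pairwise non-associate.
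Up to a monomial,
\[\Xi=\sum_u\binom{d}{u}\,\phi(s)^u\,y(t)^u,\]
where $u$ ranges over the row counts and $\binom du$ is the product of the multinomial coefficients.
If $s^p$ occurs in $\phi^u$, then $y^u$ is proportional to $f^p\prod_kf_{F_k}^{d_k}$.
Taking the order of vanishing along $y_{ki}$ expresses $u_{ki}$ as an affine function of $p$.
So different $u$ contribute different monomials in $s$, while monomials with the same $u$ give proportional rows of $\Xi$.
As $\Xi$ is reduced, each $\phi^u$ is a monomial.
Hence each $\phi_{ki}$ is a monomial, and $p$ is also an affine function of $u$.
The same holds for columns, and the coefficient matrix $\pi_k$ of $F_k$ has no proportional rows or columns.

It remains to check positivity.
Consider an entry of $\Xi$ for which the draws from each $\pi_k$ all lie in one cell $(i_k,j_k)$.
Moving one draw from $\pi_k$ to row $i$ multiplies this entry by $d_k\pi_k(i,j_k)/\pi_k(i_k,j_k)$.
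So ratios within a column of $\pi_k$ are positive, and likewise within a row.
Each $\pi_k$ can therefore be normalised to a table.
\end{proof}

\begin{lemma}\label{dirichlet}
Let $\lambda_1,\dots,\lambda_m$ be reduced matrices with at least two rows each, and let $\pi_k(i,j)\propto a_{ki}(\lambda_k)_{ij}b_{kj}$ be random tables.
Write $a,b,\mu,\nu$ for the tuples of their scalings and margins.
Suppose that $\mu$ is independent of $b$, that $\nu$ is independent of $a$, and that the supports of $\mu$ and $\nu$ are Zariski dense in their products of simplices.
Then the $\pi_k$ are independent urns.
\end{lemma}

\begin{proof}
\emph{An identity between predictions.}
Suppose that we observe $n_k$ draws from each $\pi_k$, with row counts $\rho$ and column counts $\tau$.
The likelihood is $\mu^\rho$ times a function of $b$, and also $\nu^\tau$ times a function of $a$.
So both independence assumptions hold for the posterior.
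Moreover, the posterior of $\mu$ depends only on $\rho$, and that of $\nu$ only on $\tau$.

Under the posterior, draw further cells $(X,Y)$ from $\pi_k$ and $(X',Y')$ from $\pi_l$.
On functions modulo constants, define
\begin{align*}
M_k\varphi&=\E[\varphi(Y)\mid X], & A_{kl}\varphi&=\E[\varphi(X')\mid X],\\
M'_k\varphi&=\E[\varphi(X)\mid Y], & B_{kl}\varphi&=\E[\varphi(Y')\mid Y].
\end{align*}
The variables $X$ and $Y'$ are conditionally independent given $X'$, and also given $Y$.
Hence $A_{kl}M_l=M_kB_{kl}$, and symmetrically $B_{kl}M'_l=M'_kA_{kl}$.
With $\Gamma_k=M'_kM_k$ we obtain
\begin{equation}\label{intertwine}
B_{kl}\,\Gamma_l=\Gamma_k\,B_{kl}.
\end{equation}
Here $B_{kl}$ depends only on $\tau$, whereas $\Gamma_k=\Gamma(\E\pi_k)$ is a continuous function of the posterior mean of $\pi_k$, which varies with $\rho$.

\emph{The limiting equations.}
Fix $\nu^0$ in the support of $\nu$, and let $\pi_k(a)$ be the table with scalings $a_k$ and $b_k=\nu_k^0/\lambda_k^\tp a_k$.
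Suppose that $B\,\Gamma(\pi_l(a))=\Gamma(\pi_k(a))\,B$ for all $a$ in the support.
We claim that $B$ is scalar if $k=l$, and zero otherwise.

The support of $a$ contains a translate of that of $\mu$, so the equation is an identity of rational functions.
Omitting the index $k$, we have
\[(\Gamma\varphi)(y)=\sum_x\frac{a_x\lambda_{xy}}{(\lambda^\tp a)_y}\cdot\frac{\sum_{y'}\lambda_{xy'}b_{y'}\varphi(y')}{(\lambda b)_x}.\]
As $\lambda$ is reduced, we can let $a$ tend to a real vector at which $\varepsilon:=(\lambda^\tp a)_j$ vanishes and the other coordinates of $\lambda^\tp a$ do not.
If $\varphi(j)=0$, the second fraction is
\[\frac{\varepsilon}{\lambda_{xj}\nu^0_j}\sum_{y'\neq j}\lambda_{xy'}b_{y'}\varphi(y')+O(\varepsilon^2).\]
Summing over $x$ shows that $\Gamma$ tends to the rank one operator
\[\Gamma^{(j)}\varphi=\frac{\sum_y\nu^0_y\varphi(y)-\varphi(j)}{\nu^0_j}\;\delta_j ,\]
where $\delta_j$ is the $j$-th unit vector.
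If $k=l$, each $\delta_j$ is therefore an eigenvector of $B$.
Modulo constants the only linear relation among the $\delta_j$ is $\sum_j\delta_j=0$, so $B$ is scalar.
If $k\ne l$, then $\Gamma(\pi_k(a))B$ does not depend on $a_k$.
It vanishes when $a_k$ is a unit vector, since $\Gamma$ does.
Hence $\Gamma^{(j)}B=0$ for all $j$, and $B=0$.

By finite dimensionality, finitely many points $a^1,\dots,a^r$ of the support already force this conclusion.
It persists under small perturbations of the tables $\pi_k(a^i)$, since these cannot increase the dimension of the solution space.

\emph{Passing to finite samples.}
By a \emph{cone} we mean the set of all $\tau$ with $|\tau|>1/\epsilon$ and $\|\tau/|\tau|-\nu^0/m\|<\epsilon$, for some $\epsilon>0$; here $|\tau|$ is the total number of draws.
The function $\sum_{k,j}\nu^0_{kj}\log\nu_{kj}$ has its unique maximum at $\nu^0$, a point of the support.
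So the posterior of $\nu$ concentrates at $\nu^0$ as $\epsilon\to0$.
For each $i$ we can choose row counts with the same totals $n_k$ for which the posterior of $\mu$ likewise concentrates at the row margins of $\pi(a^i)$.
By Proposition \ref{facts}(a), the posterior mean of $\pi_k$ is then close to $\pi_k(a^i)$.
By \eqref{intertwine}, there is thus a cone on which $B_{kl}=0$ for $k\neq l$ and $B_{kk}$ is a scalar $\ell_k$.

Symmetrically, $A_{kk}$ is scalar on a cone of row counts.
On small enough cones $M_k\ne0$, because $\E\pi_k$ is close to a fixed reduced table.
So the two scalars agree, and after shrinking the cone, $\ell_k$ depends only on $(n_1,\dots,n_m)$.
We have $0<\ell_k<1$, since $\nu_k$ is positive and not constant.

\emph{The margins.}
Let $\hat\nu_k$ be the posterior mean of $\nu_k$.
Within the cone, a draw from $\pi_k$ in column $j$ replaces $\hat\nu_k$ by $(1-\ell_k)\hat\nu_k+\ell_k\delta_j$ and leaves the other means unchanged.
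The order of two draws is irrelevant.
Comparing both orders for two different columns of $\pi_k$ shows that a draw from $\pi_k$ increases $1/\ell_k$ by one.
Comparing them for two different tables shows that other draws leave $\ell_k$ unchanged.
Hence
\[\beta_k:=(1/\ell_k-1)\hat\nu_k-\tau_k\]
is unchanged by any draw.
Any two points of a sufficiently small cone are joined by a lattice path well inside the original one.
On such a cone, $\hat\nu_k=(\beta_k+\tau_k)/(|\beta_k|+n_k)$ with fixed $\beta_k$.

Choose in this cone a point $\tau^0$ and a basis $\tau^1,\tau^2,\dots$ of the ambient space.
Cones are closed under addition.
Under the posterior for $\tau^0$, the bounded variables $\nu^{\tau^i}$ therefore have the same joint moments as under independent Dirichlet laws with parameters $\beta_k+\tau^0_k$.
These variables determine $\nu$, so the two laws coincide.
Dividing by the likelihood shows that the $\nu_k$ are independent and Dirichlet with parameters $\beta_k$, which are positive because the prior is a finite measure.
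Likewise the $\mu_k$ are independent and Dirichlet with parameters $\alpha_k$, and $|\alpha_k|=|\beta_k|$ since the scalars agree.

\emph{The joint law.}
Let $\mu',\nu'$ be copies of $\mu,\nu$, independent of each other and of $b$.
By \eqref{margins} and the two independence assumptions, the law of $b$ is stationary for the random map
\[b_k\mapsto\nu_k'\big/\lambda_k^\tp(\mu_k'/\lambda_kb_k).\]
By Proposition \ref{facts}(b) this map is a uniform contraction, so it has at most one stationary law.
The laws of $\mu$ and $\nu$ thus determine the law of $(\mu,b)$.
Independent urns with parameters $\lambda_k,\alpha_k,\beta_k$ have these margins and satisfy the assumptions, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
In a standard table, $\mu$ is a function of $W$ and the row margins of the urns, while $K$ is a function of $W'$ and their scalings $b_k$.
So $\mu$ and $K$ are independent, and likewise $\nu$ and $K'$.
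Since the cross-ratios are a function of $K$ and of $K'$, a table is reversible if and only if each margin is independent of the cross-ratios and the table is conditionally reversible given them.
It therefore remains to show that a reversible table with constant $\kappa$ is standard.

Take $G$ and $H$ from Lemma \ref{invariance}.
Choose a basis of the lattice of characters of $G$ generated by the ratios of coordinates.
This writes the elements of $G$ as $(s^{p(x)})_{x\in I}$ with $s\in(0,\infty)^n$, where $p(x_0)=0$ and $\mathcal P=p(I)$ generates $\mathbb Z^n$.
Write the elements of $H$ as $(t^{q(y)})_{y\in J}$ in the same way.
Fix vectors $\eta\in\kappa\mathcal B$ and $\zeta\in\kappa^\tp\mathcal A$, and put
\[\bar a_p=\sum_{p(x)=p}a_x\eta_x,\qquad \bar b_q=\sum_{q(y)=q}b_y\zeta_y .\]

For $b\in\mathcal B$, Lemma \ref{invariance} gives
\begin{equation}\label{toric}
\eta_x^{-1}\sum_y\kappa_{xy}b_yt^{q(y)}=f_0(t)f(t)^{p(x)},
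\end{equation}
where $f_0$ and $f$ are rational because $\mathcal P$ contains $0$ and generates $\mathbb Z^n$.
So the coefficient of $t^q$ on the left depends on $x$ only through $p=p(x)$; call it $\gamma_{pq}(b)$.
Define $\gamma'_{pq}(a)$ symmetrically.
Summing $a_x\kappa_{xy}b_y$ over a pair of fibres gives $\bar a_p\gamma_{pq}(b)=\bar b_q\gamma'_{pq}(a)$ for all $a\in\mathcal A$ and $b\in\mathcal B$.
Hence there is a constant matrix $\bar\kappa$ with
\begin{equation}\label{fibres}
\sum_{q(y)=q}\kappa_{xy}b_y=\eta_x\,\bar\kappa_{p(x)q}\,\bar b_q,\qquad
\sum_{p(x)=p}a_x\kappa_{xy}=\zeta_y\,\bar\kappa_{pq(y)}\,\bar a_p .
\end{equation}
Summing $\vartheta$ over fibres thus gives the table $\bar\vartheta(p,q)\propto\bar a_p\bar\kappa_{pq}\bar b_q$.
Put
\[W(x)=\frac{a_x\eta_x}{\bar a_{p(x)}},\qquad W'(y)=\frac{b_y\zeta_y}{\bar b_{q(y)}},\qquad C(x,y)=\frac{\kappa_{xy}}{\eta_x\zeta_y\bar\kappa_{p(x)q(y)}}.\]
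Then $\vartheta=\bar\vartheta WW'C$, and \eqref{fibres} is condition 3 of Definition \ref{standard}.
The vector $W$ is a function of $a$.
It is also a function of $\mu$, namely $\mu$ normalised on each fibre.
Likewise $W'$ is a function of $b$ and of $\nu$.

The matrix $\bar\kappa$ is reduced.
Indeed, if its rows $p(x)$ and $p(x')$ are proportional, then $(\kappa b)_x/(\kappa b)_{x'}$ is constant on $\mathcal B$, and $p(x)=p(x')$ by minimality of $G$.
By \eqref{toric} and its counterpart for columns, Lemma \ref{algebra} applies to every $\bar\vartheta$ in the support.

The resulting functions $u_{ki}$ on $\mathcal P$ do not depend on $\bar\vartheta$.
This is because the convex hull of $\mathcal P$ is a product of simplices, and the $u_{ki}$ are the affine functions that vanish on one of its facets and have least positive value $1$ on $\mathcal P$.
Viewed on $\mathcal P$, the group $G$ consists of the vectors $p\mapsto c^{u(p)}$.
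So all row margins of the tables $\bar\vartheta$ lie in the coset of $G$ through $(1/\prod u_{ki}(p)!)_p$.
Since $\bar\kappa\bar b\in G$, the vector $\bar a$ also stays in one coset of $G$, and similarly $\bar b$ stays in one coset of $H$.
Multiplying a count table by $c^u{c'}^v$ rescales the rows and columns of the tables it is drawn from.
Hence $\bar\vartheta$ is the count table of random reduced tables $\pi_k$ with constant cross-ratios.

The tuples $(\mu_k),(\nu_k),(a_k),(b_k)$ belonging to these tables are functions of $\mu,\nu,a,b$ respectively.
The tuple $(\mu_k)$ depends linearly on $\mu$ and takes all values on $\mu G$.
By Lemma \ref{invariance} its support is therefore Zariski dense, and so is that of $(\nu_k)$.
By Lemma \ref{dirichlet}, the $\pi_k$ are independent urns.

Finally, condition on $W$.
This preserves reversibility and the laws of $b$ and $\nu$, hence also $G$.
By the previous paragraph, the $\pi_k$ are still independent urns.
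Their parameters $\beta_k$ are determined by the law of $\nu$.
By \eqref{urndensity}, the $\alpha_k$ are then determined by the law of $b$, because the linear forms $(\lambda_kb_k)_i$ are pairwise non-proportional.
So the urns are independent of $W$, and likewise of $W'$.
As $((\mu_k),W)$ is independent of $((b_k),W')$, the urns, $W$ and $W'$ are mutually independent.
\end{proof}

\section{$\sigma$-projectivity for arbitrary vocabularies}\label{Sigma}

For a finite set $D$ and $S\subseteq L$, we regard the product distribution $\bigotimes_{e\subseteq D}\theta_e$ as a table.
Its rows are the $S$-structures on $D$ and its columns are the $(L\setminus S)$-structures on $D$.

\begin{theorem}\label{Char}
A positive projective family is $\sigma$-projective if and only if the following holds under $\Lambda_z$, for every finite structure $z$ and every $S\subseteq L$.
Conditioned on almost any value of its cross-ratios, the table $\bigotimes_e\theta_e$ is standard, and the conditional law of its row margin depends only on $z^S$.
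\end{theorem}

\begin{proof}
The row margin and the kernel $K$ of this table carry the same information as $\theta^S$ and $\theta/\theta^S$.
Apply Proposition \ref{modecrit} to $S$ and to $L\setminus S$, and then Theorem \ref{Main}.
\end{proof}

\begin{example}\label{rowurns}
Urns need not be global.
Give each element $i$ its own independent copy $\pi_i$ of a $2\times2$ urn, and draw $(R(i,j),R'(i,j))$ from $\pi_i$ for every $j$.
This family of pairs of directed graphs is positive, dissociated and $\sigma$-projective.
\end{example}

In the absence of urns, the descriptions for the different subvocabularies combine into a single generative model.

\begin{definition}
The family $(P)$ is \emph{urn-free} if no ratio $\theta_e(A)/\theta_e(A')$, for sets of data $A\subset A'$, is distributed under some $\Lambda_z$ as a positive integer power of a Beta variable.
\end{definition}

By Proposition \ref{mechanism}, the law of $\theta_e$ under $\Lambda_z$ depends only on $z|_e$, so there are only finitely many laws to check.
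The condition holds if the local tables take countably many values, or if they are bounded away from zero.
In particular, it holds for every positive reduct of a relational Bayesian network without combination functions, since its local tables take finitely many values.

\begin{definition}\label{factorisation}
Let $\mathcal F$ be a set of subvocabularies that contains $\emptyset$ and $L$ and is closed under intersection.
A \emph{factorisation} of $(P)$ over $\mathcal F$ consists of independent $S$-factors $C^S$, for $S\in\mathcal F$, such that $C^\emptyset=1$,
\[P(z)=\prod_{S\in\mathcal F}\E\prod_{e\subseteq D}C^S_e(z^S|_e),\]
and, for every $T\in\mathcal F$ and every $e$, the product $\prod_{S\not\subseteq T}C^S_e$ almost surely sums to one over the $(L\setminus T)$-datum on $e$.
\end{definition}

\begin{theorem}\label{Factor}
Let $(P)$ be positive and urn-free, and let $\mathcal F$ be as above.
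Then $(P)$ factorises over $\mathcal F$ if and only if every member of $\mathcal F$ is a mode.
In particular, $(P)$ factorises over the set of all its modes, and it is $\sigma$-projective if and only if it factorises over all subvocabularies.
\end{theorem}

\begin{proof}
Given a factorisation and $T\in\mathcal F$, independence gives $P(z)=c(z^T)Q(z)$ with $Q(z)=\E\prod_e\prod_{S\not\subseteq T}C^S_e(z^S|_e)$.
Summing out data as in Proposition \ref{modecrit} shows that $Q$ is a projective $T$-$L$ family.
So $T$ is a mode.

Conversely, let $\mathcal F$ consist of modes, and work under $\Lambda_z$.
For $S,T\in\mathcal F$, a set $e$ and an $(S\cap T)$-datum $w$, consider
\[\vartheta(x,y)=\theta^{S\cup T}_e(w,x,y)\big/\theta_e^{S\cap T}(w),\]
where $x$ ranges over $(S\setminus T)$-data and $y$ over $(T\setminus S)$-data.
Its margin $\mu$ is a function of $\theta^S$, and its kernel $K$ is a function of $\theta/\theta^S$.
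The same holds for columns with $T$ in place of $S$, so $\vartheta$ is reversible.

If Theorem \ref{Main} produced an urn with positive probability, then the $\mu$-probability that all draws from this urn lie in its first row would be a power of a Beta variable.
This would also hold unconditionally, since $\mu$ is independent of the cross-ratios.
So there are no urns, and condition 3 of Definition \ref{standard} gives $\nu(y)=\sum_x\E[\mu(x)]K(x,y)$.
We conclude that
\begin{equation}\label{function}
\theta^T/\theta^{S\cap T}\text{ is almost surely a function of }\theta/\theta^S .
\end{equation}

Define functions $c^T$ of $\theta^T$ recursively by $\theta^T=\prod_{T'\subseteq T}c^{T'}$, with all indices in $\mathcal F$.
The quotient in \eqref{function} is the product of the $c^{T'}$ with $T'\subseteq T$ and $T'\not\subseteq S$.
By induction on $T$, each $c^T$ with $T\not\subseteq S$ is a function of $\theta/\theta^S$.
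For every $S\in\mathcal F$, the families $(c^T)_{T\subseteq S}$ and $(c^T)_{T\not\subseteq S}$ are therefore independent.
Any two members of $\mathcal F$ are separated by one of these splittings.
Refining by one splitting after another shows that the $c^T$ are mutually independent.

Now take independent mechanisms for the reducts $Z^T$, $T\in\mathcal F$.
Let $C^T$ arise from the mechanism of $Z^T$ by the formula that computes $c^T$ from $\theta^T$.
By Propositions \ref{mechanism} and \ref{modecrit}, its evaluation along $z$ has the law of $c^T$ under $\Lambda_z$.
By independence, the joint laws agree as well.
The normalisation in Definition \ref{factorisation} then follows from $\prod_{S\not\subseteq T}c^S=\theta/\theta^T$, and the formula for $P(z)$ from $P(z)=\int\prod_e\theta_e(z_e)\,d\Lambda_z$.
The last sentence of the theorem follows with Proposition \ref{meet}.
\end{proof}

The expectations in Definition \ref{factorisation} are uniquely determined, since their product over $S\subseteq T$ is the law of $Z^T$.
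The theorem also covers families with input in a relational vocabulary $L_{\mathrm{Ext}}$: one applies it to the free completion of \cite{W23}, with $\mathcal F$ consisting of $\emptyset$ and the supersets of $L_{\mathrm{Ext}}$.

\begin{example}
Example \ref{lead}(b), with a positive noise graph, factorises with $C^{\{R\}}=C^{\{R'\}}=\frac12$ on pairs, and with $C^L$ twice the local table of the noise.
A single factor can thus be as complicated as an arbitrary positive graph model.

In contrast, Example \ref{lead}(c) has no factorisation if $R(i)$ and $R'(i)$ are correlated.
The probability vector $C_e^{\{R\}}$ could not be constant, since the $R(i)$ are dependent.
The identity $\sum_xC_e^{\{R\}}(x)C_e^L(x,y)=1$ between independent factors would then force $C^L=1$, making $R$ and $R'$ independent.
So urn-freeness cannot be dropped from Theorem \ref{Factor}.
\end{example}

\section{$\sigma$-projectivity of undirected networks}\label{Networks}

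In Example \ref{rowurns}, each atom belongs to one of its endpoints.
Undirected relations leave no room for this.
We call an undirected relation \emph{Erd\H{o}s--R\'enyi} if its edges are independent.

\begin{theorem}\label{Undirected}
Let $L$ consist of undirected symbols of the same arity $k$, and let $(P)$ be positive and dissociated.
Then $(P)$ is $\sigma$-projective if and only if it factorises over all subvocabularies.
If $L$ has two symbols, this holds if and only if the two relations are independent or both Erd\H{o}s--R\'enyi.
\end{theorem}

\begin{proof}
A factorisation implies $\sigma$-projectivity as in Theorem \ref{Factor}, so let $(P)$ be $\sigma$-projective.
Only $k$-element sets carry data.
By the construction in Proposition \ref{mechanism}, $\theta$ therefore has the same law under every $\Lambda_z$ as under $\PP$.
Fix $S\subseteq L$, distinct symbols $R,R'\notin S$ and an $S$-datum $w$.
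Let $\vartheta_e$ be the $2\times2$ table of $R$ and $R'$ given $w$ under $\theta_e$, and let $\mu_e,\nu_e$ be its probabilities of $R$ and of $R'$.
Every finite product of these tables is reversible.

We claim that $\vartheta_e$ almost surely has no urn.
Otherwise $\mu_e$ is Beta distributed, and the cross-ratio of $\vartheta_e$ differs from $1$ with positive probability.
By \eqref{box}, it then differs from $1$ on all sets of an octahedron $O$ with positive probability.
Condition on such cross-ratios, and write $\bigotimes_{e\in O}\vartheta_e$ in standard form.
Let $r=(r_{li})$ be the row margins of its urns.
Comparing the row $0\in\{0,1\}^O$ with the unit vector at $e$ gives
\[\mu_e/(1-\mu_e)=\gamma_e\,r^{\chi_e},\]
where $\gamma_e$ is a function of $W$ and $\chi_e$ is a fixed integer vector with sum zero on each urn.
If $\chi_e$ were zero, $\mu_e$ would be independent of $\nu_e$.
But their covariance is $\mathrm{Var}(\mu_e)\,\E[K_e(1,1)-K_e(0,1)]$, which is non-zero because the cross-ratio fixes the sign of the difference.

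The formula for the row $0$ yields, for almost every value of $W$, an identity of Laurent polynomials
\[\prod_{e\in O}(1+\gamma_er^{\chi_e})=\gamma\,r^{-u(0)}\prod_l\Bigl(\sum_ir_{li}\Bigr)^{d_l}.\]
By unique factorisation, each binomial on the left is a monomial times a product of the linear forms on the right, and hence times a single form with two terms.
So each $\mu_e$ is a row sum of an urn with two rows.
This leaves two cases.
Either the $\mu_e$ with $e\in O$ are independent, or $|\mu_e-\frac12|=|\mu_g-\frac12|$ almost surely for some $e\ne g$.
Both statements carry over to the unconditional law, since the row margins are independent of the cross-ratios.

In the first case, \eqref{box} shows that $\mu_e-\E\mu_e$ is orthogonal to all functions of the shell of $e$, including itself.
In the second case, exchangeability extends the equality to all pairs with the same intersection size, and so along a chain to two disjoint sets.
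Their local tables can be computed inside disjoint infinite sets, so they are independent by dissociation.
In both cases $|\mu_e-\frac12|$ is constant, which is impossible for a Beta variable.
This proves the claim.

As in the proof of Theorem \ref{Factor}, $\theta^{S\cup\{R'\}}/\theta^S$ is now a function of $\theta^{S\cup\{R,R'\}}/\theta^{S\cup\{R\}}$.
Adding one symbol at a time gives \eqref{function} with $L\setminus\{R'\}$ in place of $S$, for every $T$ and $R'$.
The corresponding splittings separate any two subvocabularies, so the rest of that proof applies unchanged.

Finally, let $L=\{R,R'\}$.
If the cross-ratio is almost surely $1$, then $\theta/\theta^{\{R\}}=\theta^{\{R'\}}$, and the relations are independent by Proposition \ref{modecrit}.
Otherwise the matrix $C$ of the standard form is invertible with positive probability, and then it determines both margins.
Being independent of the cross-ratio, the margins are constant, so both relations are Erd\H{o}s--R\'enyi.
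Conversely, independent relations are clearly modes.
An Erd\H{o}s--R\'enyi relation has constant local tables, so it is a mode by Proposition \ref{modecrit}.
\end{proof}

\begin{example}
Suppose that a contact network $R'$ is generated from a friendship network $R$ by a projective model, and that the joint family is positive and dissociated.
If the networks are dependent and at least one is not Erd\H{o}s--R\'enyi, then no projective model generates the same family in the opposite direction.
A dissociated family is determined by the limiting subgraph frequencies of a single sample.
The direction is therefore identifiable from one growing pair of networks, without any parametric assumption.
\end{example}

\section{Related work}

Jaeger and Schulte characterised projective families \cite{JS20}, and Malhotra and Serafini characterised projective Markov logic networks with two variables \cite{MS22}.
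Weitk\"amper \cite{W23} introduced $\sigma$-projectivity as a necessary condition for representability by a $\sigma$-determinate Markov logic network.
Our results describe the property itself, independently of any specification language.
The representation theorems of \cite{CT18,W23} treat one mode at a time and are our starting point.

Geiger and Heckerman \cite{GH97} characterised Dirichlet tables with positive densities by global parameter independence together with \emph{local} independence, which requires the rows of $K$ and the columns of $K'$ to be independent.
Bobecka and Weso{\l}owski \cite{BW09} approached such characterisations through moments.
Rusakov and Geiger \cite{RG01} showed that local independence is not redundant, and derived the form of the densities that global independence alone permits.
Tables with one urn and one draw correspond to their solutions, and Crane's reversible network chains \cite{Crane15} are built from Dirichlet tables.
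The contribution of Theorem \ref{Main} is the complete list of solutions when neither a density nor local independence is assumed.

For unary vocabularies, Proposition \ref{modecrit} is the bivariate causal de Finetti theorem of Guo et al.\ \cite{Guo23}.
They identify causal structure under a faithfulness assumption, and Reizinger et al.\ \cite{Reizinger25} weaken the variability required of the mechanisms.
Theorem \ref{Main} says exactly which positive bivariate models fit both directions.
In logarithmic coordinates, \eqref{margins} is a multivariate additive noise model that holds in both directions, a problem studied for smooth univariate densities in \cite{Hoyer08}.

Two steps of our proof adapt known ideas.
Lemma \ref{invariance} is in the spirit of the theorem that injective endomorphisms of real algebraic sets are surjective \cite{Kurdyka}.
The passage from a linear prediction rule to a Dirichlet law in Lemma \ref{dirichlet} goes back to Johnson; see \cite{Zabell}.

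\section{Conclusion}

For positive families, projectivity in several modes has two sources: independent factors attached to subvocabularies, and Dirichlet urns.
Theorem \ref{Main} shows how they combine for a pair of modes, and Theorem \ref{Char} turns this into a characterisation of $\sigma$-projectivity.
Theorems \ref{Factor} and \ref{Undirected} give a single representation for all modes, for urn-free families and for $\sigma$-projective dissociated undirected networks.

Two limitations remain.
When urns are present, Theorem \ref{Char} describes each bipartition of the vocabulary separately.
Moreover, positivity is stronger than regularity, and without it there are further examples.
One can toss a single coin and let $R'$ be either a copy of $R$ or an independent sample from the same regular family.
We leave the classification of such families open.

\begin{thebibliography}{99}

\bibitem{SR13} C.~R. Shalizi, A.~Rinaldo, Consistency under sampling of exponential random graph models, Ann. Statist. 41 (2013) 508--535.

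\bibitem{JS18} M.~Jaeger, O.~Schulte, Inference, learning, and population size: projectivity for SRL models, arXiv:1807.00564 (2018).

\bibitem{W23} F.~Weitk\"amper, Projective families of distributions revisited, Int. J. Approx. Reason. 162 (2023) 109031.

\bibitem{JS20} M.~Jaeger, O.~Schulte, A complete characterization of projectivity for statistical relational models, in: Proc. IJCAI, 2020.

\bibitem{GH97} D.~Geiger, D.~Heckerman, A characterization of the Dirichlet distribution through global and local parameter independence, Ann. Statist. 25 (1997) 1344--1369.

\bibitem{RG01} D.~Rusakov, D.~Geiger, On parameter priors for discrete DAG models, in: Proc. AISTATS, 2001.

\bibitem{Guo23} S.~Guo, V.~T\'oth, B.~Sch\"olkopf, F.~Husz\'ar, Causal de Finetti: on the identification of invariant causal structure in exchangeable data, in: Proc. NeurIPS, 2023.

\bibitem{CT18} H.~Crane, H.~Towsner, Relatively exchangeable structures, J. Symb. Log. 83 (2018) 416--442. Numbering as in arXiv:1509.06733.

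\bibitem{Sinkhorn} R.~Sinkhorn, Diagonal equivalence to matrices with prescribed row and column sums, Amer. Math. Monthly 74 (1967) 402--405.

\bibitem{Birkhoff} G.~Birkhoff, Extensions of Jentzsch's theorem, Trans. Amer. Math. Soc. 85 (1957) 219--227.

\bibitem{BCR} J.~Bochnak, M.~Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

\bibitem{Kallenberg} O.~Kallenberg, Probabilistic Symmetries and Invariance Principles, Springer, 2005.

\bibitem{Gowers} W.~T. Gowers, Hypergraph regularity and the multidimensional Szemer\'edi theorem, Ann. of Math. 166 (2007) 897--946.

\bibitem{MS22} S.~Malhotra, L.~Serafini, On projectivity in Markov logic networks, in: Proc. ECML PKDD, 2022.

\bibitem{BW09} K.~Bobecka, J.~Weso{\l}owski, Moments method approach to characterizations of Dirichlet tables through neutralities, Publ. Math. Debrecen 74 (2009).

\bibitem{Crane15} H.~Crane, Time-varying network models, Bernoulli 21 (2015) 1670--1696.

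\bibitem{Reizinger25} P.~Reizinger, S.~Guo, F.~Husz\'ar, B.~Sch\"olkopf, W.~Brendel, Identifiable exchangeable mechanisms for causal structure and representation learning, in: Proc. ICLR, 2025.

\bibitem{Hoyer08} P.~Hoyer, D.~Janzing, J.~Mooij, J.~Peters, B.~Sch\"olkopf, Nonlinear causal discovery with additive noise models, in: Proc. NIPS, 2008.

\bibitem{Kurdyka} K.~Kurdyka, Injective endomorphisms of real algebraic sets are surjective, Math. Ann. 313 (1999) 69--82.

\bibitem{Zabell} S.~L. Zabell, W.~E. Johnson's ``sufficientness'' postulate, Ann. Statist. 10 (1982) 1090--1099.

\end{thebibliography}

\end{document}
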